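# Existence of Nash equilibrium for distributionally robust chance-constrained games played finitely many times

Claude

*Autonomous unpublished manuscript*

**Abstract** In a distributionally robust chance-constrained game, the chance constraint is imposed on a payoff that has already been averaged over the mixed strategies. We impose it on the average payoff actually received in $N$ independent plays of a strategy profile, the random payoff vector being drawn once. We treat finite games with uncertainty sets defined by means and positive definite covariance matrices, and confidence levels in $(0,1)$. For $N=1$ a Nash equilibrium always exists. For every $N\ge2$ it can fail to exist, for suitable confidence levels. If the means and variances are bounded by one in absolute value, an $O(N^{-1/2})$-Nash equilibrium always exists, with a constant that depends only on the confidence levels. This order is optimal for two players when one confidence level exceeds $1/2$. The equilibria of the averaged game are $O(\sqrt{\ln N/N})$-Nash equilibria, and a fixed game with polytopic uncertainty attains this larger order. The logarithm comes from an explicit first-order correction to the payoff, which is in the player's favour.

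**Keywords** Distributionally robust chance-constrained games · Realized payoff · Approximate Nash equilibrium · Moment uncertainty

## 1 Introduction

The existence theorems of von Neumann [16] and Nash [13] concern games with deterministic payoffs. When the payoffs are random, a player may prefer to maximize the level that he reaches with a prescribed probability. Zero-sum games of this kind were studied by Cassidy et al. [3] and Blau [1], and $n$-player games with elliptical distributions by Singh, Jouini and Lisser [14]. In [15], Singh, Jouini and Lisser allowed the distribution to be unknown and required the chance constraint to hold throughout an uncertainty set. They proved that a Nash equilibrium exists for known moments, for polytopic uncertainty, and for a known mean with a bound on the covariance matrix. Loizou [12] and Gangwani and Sinha [10] studied distributionally robust games with other risk criteria, and the latter obtained complexity results for their equilibria.

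In [10, 12, 15] the risk criterion is applied after the payoff has been averaged over the players' actions. This amount is what a player receives in the long run if the profile is played again and again under the same payoff vector. With finitely many plays, the randomization of the players is a second source of risk. We ask what the chance constraint guarantees after $N$ plays, and whether an equilibrium still exists. We call the game of [15] the limit game.

Our results cover the three uncertainty sets of [15]. The rates are stated for games whose means and variances are bounded by one in absolute value, which is a choice of units.

- For $N=1$ a Nash equilibrium always exists (Theorem 1). For every $N\ge2$ there is a $2\times2$ game, with confidence levels depending on $N$, that has none (Theorem 2).
- There is always an $O(N^{-1/2})$-Nash equilibrium, with a constant that depends only on the confidence levels (Theorem 3). If one level exceeds $1/2$, a sequence of $2\times2$ games shows that this order is optimal (Theorem 4).
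- With known moments, the $N$-play payoff equals the limit payoff plus $s\sqrt{\ln N/N}+O(N^{-1/2})$, for an explicit $s\ge0$ (Theorem 5). Thus, whenever $s>0$, a long finite horizon gives a strictly better guarantee than an infinite one.
- The equilibria of the limit game are $O(\sqrt{\ln N/N})$-Nash equilibria. For a fixed $2\times2$ game with polytopic uncertainty they are no better than this (Theorem 6). The optimal order therefore requires a corrected equilibrium.

For one play of a zero-sum game with a known distribution, our criterion goes back to [3]. Delage et al. [6] studied when a single ambiguity-averse decision maker gains by randomizing, with the randomization included in the risk. Crawford [5] showed that equilibria exist when preferences over lotteries are quasi-concave and can fail to exist otherwise; see also Fiat and Papadimitriou [9]. Theorems 1, 2 and 4 rest on this distinction. The main step of the paper is to approximate the $N$-play payoff by a concave function, uniformly over games. It uses the two-point distributions behind the formula of El Ghaoui et al. [8] and the change of measure from the proof of Cramér's theorem [7]. We know of no earlier treatment of these games with finitely many plays.

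Section 2 defines the $N$-play game. Section 3 deals with exact equilibria and Section 4 with approximate ones. Section 5 concludes.

## 2 The model

Let $I=\{1,\dots,n\}$ be the set of players. Player $i$ has a finite action set $A_i$ and a set $X_i$ of mixed strategies. Put $A=\times_iA_i$ and $X=\times_iX_i$. A profile $\tau\in X$ induces the probability vector $\eta^\tau(a)=\prod_j\tau_j(a_j)$ on $A$, which is linear in each $\tau_i$. For a probability vector $\eta$ on $A$ and $m\in\mathbb R^{A}$, let
$$s_\eta(m)=\Big(\sum_a\eta(a)\,(m(a)-m^T\eta)^2\Big)^{1/2}.$$
This is a seminorm in $m$, bounded by $\|m\|_\infty$. It is concave in $\eta$, because the variance is.

The payoff vector $r_i\in\mathbb R^A$ of player $i$ is random. We are given a non-empty compact set $\mathcal K_i$ of pairs $(\mu,\Sigma)$ with $\Sigma\succ0$. The uncertainty set $\mathcal D_i$ consists of the distributions that, for some $(\mu,\Sigma)\in\mathcal K_i$, have mean $\mu$ and a covariance matrix equal to $\Sigma$ (first version) or $\preceq\Sigma$ (second version). Known moments and polytopic uncertainty are instances of the first version, with $\mathcal K_i$ a singleton or a product of two polytopes. The third set of [15], taken from [4], is the second version with $\mathcal K_i$ a singleton.

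Player $i$ has a confidence level $\alpha_i\in(0,1)$. Put $\bar\alpha_i=1-\alpha_i$ and $\kappa_i=\sqrt{\alpha_i/\bar\alpha_i}$. By [8, 15], his payoff in the limit game is
$$u_i^\infty(\tau)=\sup\Big\{v\ \Big|\ \inf_{F\in\mathcal D_i}P_F(r_i^T\eta^\tau\ge v)\ge\alpha_i\Big\}=\min_{(\mu,\Sigma)\in\mathcal K_i}\big\{\mu^T\eta^\tau-\kappa_i\|\Sigma^{1/2}\eta^\tau\|_2\big\}.\tag{1}$$

In the *$N$-play game*, $r_i$ is drawn once and is not observed. Action profiles $a^1,\dots,a^N$ are drawn from $\eta^\tau$, independently of each other and of $r_i$. Let $\hat\eta$ be their empirical distribution. Player $i$ receives on average
$$R_i=\frac1N\sum_{k=1}^Nr_i(a^k)=r_i^T\hat\eta,$$
and his payoff is
$$u_i^N(\tau)=\sup\Big\{v\ \Big|\ \inf_{F\in\mathcal D_i}P_F(R_i\ge v)\ge\alpha_i\Big\}.\tag{2}$$
Here $P_F$ accounts for both $r_i$ and the plays.

**Definition 1 ($\varepsilon$-Nash equilibrium)** A profile $\tau^*$ is an $\varepsilon$-Nash equilibrium of the $N$-play game if $u_i^N(\tau_i,\tau^*_{-i})\le u_i^N(\tau^*)+\varepsilon$ for all $i\in I$ and $\tau_i\in X_i$. It is a Nash equilibrium if this holds with $\varepsilon=0$.

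We drop the index $i$ when the player is fixed. Since $P_F(R<v)$ is non-decreasing and left-continuous in $v$,
$$u^N(\tau)\ge v\iff P_F(R<v)\le\bar\alpha\ \text{ for all }F\in\mathcal D.\tag{3}$$
Equivalently, $u^N(\tau)$ is the infimum over $F$ of the upper $\bar\alpha$-quantile of $R$.

**Lemma 1** *The two versions of $\mathcal D$ give the same worst-case probabilities, and hence the same payoffs.*

*Proof* Let $F$ have mean $\mu$ and covariance matrix $\Sigma'\preceq\Sigma$, and let $\theta\in(0,1)$. Mix $F$, with weight $1-\theta$, with the normal distribution of mean $\mu$ and covariance matrix $(\Sigma-(1-\theta)\Sigma')/\theta$. The mixture has moments $(\mu,\Sigma)$, and every probability changes by at most $\theta$. □

We use the second version from now on. We also use the Debreu–Glicksberg–Fan theorem [11, Theorem 1.2]: a game on $X$ has a Nash equilibrium if each payoff is continuous in $\tau$ and quasi-concave in the player's own strategy.

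## 3 Existence of Nash equilibrium

### 3.1 One play

Let $Y$ be the finite set of possible values of $\hat\eta$. For a distribution $Q$ on $Y$, define
$$g(Q,v)=\sup_{F\in\mathcal D}\sum_{y\in Y}Q(y)P_F(r^Ty<v),\qquad V(Q)=\sup\{v\mid g(Q,v)\le\bar\alpha\}.$$
Then $u^N(\tau)=V(Q)$, where $Q$ is the law of $\hat\eta$ under $\tau$. By Chebyshev's inequality, $V$ is finite.

**Lemma 2** *The function $V$ is continuous and quasi-concave.*

*Proof* The function $g(\cdot,v)$ is convex and Lipschitz. As in (3), $V(Q)\ge v$ if and only if $g(Q,v)\le\bar\alpha$. So the upper level sets of $V$ are closed and convex. It remains to prove lower semicontinuity.

Let $v'<v$, and let $\bar\mu$ be the largest entry of any mean in $\mathcal K$. Choose $\Lambda>0$ with $\bar\mu-\Lambda<v$, and $\theta\in(0,1)$ with $(1-\theta)v'+\theta\bar\mu<v$. Then choose $p\in(0,1)$ so small that $\xi=p\Lambda/(1-p)$ satisfies
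$$(1-\theta)v'+\theta\bar\mu+\xi\le v,\qquad \xi\Lambda\,\mathbf 1\mathbf 1^T\preceq\theta\Sigma\quad\text{for all }(\mu,\Sigma)\in\mathcal K.$$
This is possible because $\mathcal K$ is compact and each $\Sigma$ is positive definite.

Let $r$ have mean $\mu$ and covariance matrix $\preceq\Sigma$. Using an independent coin, put $r'=\mu-\Lambda\mathbf 1$ with probability $p$, and $r'=(1-\theta)r+\theta\mu+\xi\mathbf 1$ otherwise. Then $r'$ has mean $\mu$, and its covariance matrix is
$$(1-p)(1-\theta)^2\operatorname{Cov}(r)+\xi\Lambda\mathbf 1\mathbf 1^T\preceq\Sigma .$$
For $y\in Y$, we have $r'^Ty<v$ always in the first case, and whenever $r^Ty<v'$ in the second. Hence
$$g(Q,v)\ge p+(1-p)\,g(Q,v').$$
Taking $v=V(Q)$ gives $g(Q,v')<\bar\alpha$ for each $v'<V(Q)$. So $V(Q')\ge v'$ for all $Q'$ near $Q$. □

**Theorem 1** *Consider a finite game with uncertainty sets as in Section 2. For every $\alpha\in(0,1)^n$, the one-play game has a mixed strategy Nash equilibrium.*

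*Proof* For $N=1$ the law of $\hat\eta$ is $\eta^\tau$, which is linear in $\tau_i$. By Lemma 2, each $u_i^1$ is continuous in $\tau$ and quasi-concave in $\tau_i$. □

The same proof gives an equilibrium for any $N$ if each player may choose an arbitrary distribution on $A_i^N$. The difficulty below comes from repeating one mixed strategy independently, as in the long-run reading of (1).

### 3.2 Two or more plays

Let $\Gamma(G,\rho)$ be the $2\times2$ game with known moments
$$\mu_1=\begin{pmatrix}G&-1\\0&0\end{pmatrix},\qquad\mu_2=\begin{pmatrix}-1&0\\G&0\end{pmatrix},\qquad\Sigma_1=\Sigma_2=\rho^2\,\mathrm{Id},$$
where player 1 chooses the row. For each player, action 1 is a gamble that wins $G$ or loses $1$ in the mean, and action 2 is safe. Write $x=\tau_1(1)$ and $y=\tau_2(1)$. Since $\|\hat\eta\|_2\le1$, for all $F\in\mathcal D_i$ and $t>0$ we have
$$P_F(|R_i-\mu_i^T\hat\eta|\ge t)\le\rho^2/t^2.\tag{4}$$

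**Theorem 2** *Let $N\ge2$ and $\alpha=(1-3^{-N},\,1-4^{-N})$. For all sufficiently small $\rho>0$, the $N$-play game of $\Gamma(N,\rho)$ has no Nash equilibrium.*

*Proof* Suppose that equilibria exist along a sequence $\rho\to0$. Passing to a subsequence, they converge to some $(x,y)$. Let $p_i$ be the probability that player $i$ gambles, and $l_i$ the probability that his gamble loses. Thus $(p_1,l_1)=(x,1-y)$ and $(p_2,l_2)=(y,x)$. Put $t_1=1/3$ and $t_2=1/4$, so that $\bar\alpha_i=t_i^N$.

The integer $S_i=N\mu_i^T\hat\eta$ is positive exactly when player $i$ wins at least once. Therefore
$$P(S_i\le0)=(1-p_i+p_il_i)^N,\qquad P(S_i<0)=(1-p_i+p_il_i)^N-(1-p_i)^N.$$
The limit $(x,y)$ has the following two properties.

(a) *If $l_i<t_i$, then $p_i\ge1-t_i$.* By (4), the pure gamble secures $Nu_i^N\ge1/2$ for small $\rho$. So does the equilibrium strategy. By (3) and (4), $P(S_i\le0)\le t_i^N$ in the limit, which gives $1-p_i\le t_i$.

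(b) *$P(S_i<0)\le t_i^N$.* The safe action secures $Nu_i^N\ge-1/2$ for small $\rho$, and we conclude in the same way.

Property (b) says that $H_i^N-J_i^N\le1$, where
$$H_1=3(1-xy),\quad J_1=3(1-x),\qquad H_2=4(1-y+xy),\quad J_2=4(1-y).$$

Suppose that $x\ge2/3$. We use $H^N-J^N\ge H(H-J)$, valid for $H\ge1$ and $0\le J\le H$. Since $H_2\ge8/3$ and $H_2-J_2\ge8y/3$, we get $y<1/3$. Then $H_1\ge2$ and $H_1-J_1\ge4/3$, which contradicts (b).

Hence $x<2/3$. By (a) for player 1, $y\le2/3$. By (a) for player 2, $x\ge1/4$. Now $J_1>1$ and $H_1\ge3-2x$, so
$$H_1^N-J_1^N\ge H_1^2-J_1^2\ge x(6-5x).$$
The right side exceeds $1$ on $[1/4,2/3]$. This again contradicts (b). □

## 4 Existence of approximate Nash equilibrium

Call a game *normalized* if $|\mu(a)|\le1$ and $\Sigma(a,a)\le1$ for all $i$, all $(\mu,\Sigma)\in\mathcal K_i$ and all $a\in A$. Every game becomes normalized after rescaling. In this section $C$ denotes a constant that depends only on the confidence level of the player concerned and may change from line to line. We write
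$$\eta=\eta^\tau,\qquad M=1+\kappa,\qquad\delta_N=\sqrt{\ln N/N}.$$

### 4.1 A concave approximation of the payoff

For $\beta\in[0,1]$, let
$$z_N(\beta)=\sqrt{2\ln\frac1{\max\{\beta,N^{-1/2}\}}},\qquad\mathcal E(\mu,\Sigma,\beta)=\{\mu+\kappa\Sigma^{1/2}f\mid\|f\|_2\le1-\beta\}.$$
Thus $0\le z_N(\beta)\le\sqrt{\ln N}$. In a normalized game $\|\Sigma^{1/2}f\|_\infty\le\|f\|_2$, so every $m\in\mathcal E(\mu,\Sigma,\beta)$ has $s_\eta(m)\le\|m\|_\infty\le M$. Define the *corrected payoff*
$$w^N(\tau)=\min\Big\{m^T\eta+\frac{z_N(\beta)}{\sqrt N}\,s_\eta(m)\ \Big|\ (\mu,\Sigma)\in\mathcal K,\ \beta\in[0,1],\ m\in\mathcal E(\mu,\Sigma,\beta)\Big\}.\tag{5}$$

The formula describes a trade-off. The worst-case distribution in (1) puts mass exactly $\bar\alpha$ on one bad payoff vector. With finitely many plays, lucky actions sometimes rescue the player from that vector. The adversary must then give it more mass, which shrinks the ellipsoid, or concede a higher level, which adds the second term.

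**Lemma 3** *The function $w_i^N$ is continuous in $\tau$ and concave in $\tau_i$.*

*Proof* It is the minimum of a jointly continuous function over a fixed compact set of parameters $(\mu,\Sigma,\beta,f)$. For fixed parameters this function is concave in $\eta$, because $z_N(\beta)\ge0$. □

**Lemma 4** *In a normalized game, $u^N(\tau)\le w^N(\tau)+C/\sqrt N$ for all $N$ and $\tau$.*

*Proof* Let $\mu,\Sigma,\beta$ and $m=\mu+\kappa\Sigma^{1/2}f$ attain the minimum in (5), and put $z=z_N(\beta)$. If $\beta<N^{-1/2}$, replace $\beta$ by $N^{-1/2}$ and shrink $f$ by the factor $(1-N^{-1/2})/(1-\beta)$. This leaves $z$ unchanged and changes the objective by at most $2\kappa/\sqrt N$. So we may assume that $\beta=e^{-z^2/2}\ge N^{-1/2}$.

Let $p=1/(1+\kappa^2(1-\beta)^2)$. Let $F$ put mass $p$ at $m$ and mass $1-p$ at $\mu-\frac p{1-p}(m-\mu)$. If $\beta=1$, let $F$ be the point mass at $m=\mu$. The mean of $F$ is $\mu$. For $\beta<1$ its covariance matrix is $(1-\beta)^{-2}\Sigma^{1/2}ff^T\Sigma^{1/2}\preceq\Sigma$. So $F\in\mathcal D$. Moreover,
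$$\bar\alpha/p=\bar\alpha+\alpha(1-\beta)^2\le1-\alpha\beta .$$

Put $\ell=\ln(2/(\alpha\beta))$ and
$$v=m^T\eta+s_\eta(m)\sqrt{2\ell/N}+M\ell/N.$$
Bernstein's inequality [2, Theorem 2.10] states that the average of $N$ independent copies of a centred variable, with variance $s^2$ and absolute value at most $b$, is at least $s\sqrt{2\ell/N}+b\ell/(3N)$ with probability at most $e^{-\ell}$. With $b=2M$ it gives $P(m^T\hat\eta\ge v)\le\alpha\beta/2$. Hence
$$P_F(R<v)\ge p(1-\alpha\beta/2)>\bar\alpha,$$
and $u^N(\tau)<v$ by (3). Finally, $\sqrt{2\ell}\le z+C$ and $\ell\le\frac12\ln N+C$. So $v\le w^N(\tau)+C/\sqrt N$. □

**Lemma 5** *In a normalized game, $u^N(\tau)\ge w^N(\tau)-C/\sqrt N$ for all $N$ and $\tau$.*

*Proof* Put $K=\sqrt{2/\bar\alpha}$. We have $E\,r(a)^2\le2$ for all $a$, so $E R^2\le2$ and $u^N\ge-K$. Taking $\beta=1$ in (5) gives $w^N\le1$. By enlarging $C$, we may therefore assume that $N$ is large enough to satisfy
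$$2M(\ln N)^2/\sqrt N\le1/2 .\tag{6}$$

Fix $v>u^N(\tau)$. By (3), some $F\in\mathcal D$ has $p:=P_F(R<v)>\bar\alpha$. Let $(\mu,\Sigma)\in\mathcal K$ be a pair that admits $F$. It suffices to show that $w^N(\tau)\le v+C/\sqrt N$.

*Step 1: a feasible point of (5).* Let $\pi(r)=P(r^T\hat\eta<v\mid r)$, so that $E\pi=p$. Let $\tilde P$ be the distribution of $r$ with density $\pi/p$ relative to $F$, and let $\tilde E$ be its expectation. Put
$$m=\tilde E\,r,\qquad b=\tilde E(1-\pi).$$
Then $\operatorname{Var}\pi=p(1-p-b)$. For every vector $d$, the Cauchy–Schwarz inequality gives
$$d^T(m-\mu)=\frac{\operatorname{Cov}(d^Tr,\pi)}p\le\|\Sigma^{1/2}d\|_2\sqrt{\frac{1-p-b}p}\le\kappa\,(1-b/2)\,\|\Sigma^{1/2}d\|_2 .$$
The last step uses $1-p-b\le\alpha(1-b)$ and $p>\bar\alpha$. Hence $m\in\mathcal E(\mu,\Sigma,b/2)$. With $z_0=z_N(b/2)$ and $s=s_\eta(m)$, we obtain
$$w^N(\tau)\le m^T\eta+z_0s/\sqrt N,\qquad b\le2e^{-z_0^2/2}.\tag{7}$$

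*Step 2: moment bounds.* We have $E\,s_\eta(r)^2\le2$. For fixed $r$, Chebyshev's inequality gives $\pi(r)(r^T\eta-v)_+^2\le s_\eta(r)^2/N$. Dividing by $p$ and using Jensen's inequality,
$$\tilde E\,s_\eta(r)^2\le K^2,\qquad\tilde E\,(r^T\eta-v)_+\le K/\sqrt N.\tag{8}$$
In particular $m^T\eta\le v+K/\sqrt N$. If $z_0\le4$ or $z_0s\le1$, then $z_0s\le4M$, and (7) finishes the proof. Assume from now on that $z_0>4$ and $z_0s>1$.

*Step 3: a change of measure.* Put $z=z_0-4$ and
$$h(a)=\frac z{\sqrt N}\cdot\frac{m(a)-m^T\eta}s,\qquad\eta'(a)=\eta(a)(1+h(a)).$$
Then $\sum_a\eta(a)h(a)=0$ and $\sum_a\eta(a)h(a)^2=z^2/N$. Also $\|h\|_\infty\le2M\ln N/\sqrt N$, because $1/s<z_0$. By (6), both $\|h\|_\infty$ and $z^2\|h\|_\infty$ are at most $1/2$. So $\eta'$ is a probability vector, and
$$m^T\eta'=m^T\eta+zs/\sqrt N.\tag{9}$$

Let $P'$ be the law of $N$ independent draws from $\eta'$, and let $L=\sum_k\ln(1+h(a^k))$ be the log-likelihood ratio. For $|c|\le1/2$,
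$$(1+c)\ln(1+c)\le c+\tfrac12c^2+|c|^3,\qquad(1+c)\ln^2(1+c)\le2c^2 .$$
So under $P'$ the mean of $L$ is at most $z^2/2+1$ and its variance is at most $2z^2$. Put $t=z^2/2+3z+1$. Then $P'(L>t)\le2/9$, and every event $S$ determined by the plays satisfies
$$P'(S)\le2/9+e^tP(S).\tag{10}$$

*Step 4: conclusion.* Call $r$ *good* if $1-\pi(r)\le e^{-t}/4$, and *bad* otherwise. For good $r$, (10) gives $P'(r^T\hat\eta<v)>1/2$. Since $s_{\eta'}(r)^2\le\frac32s_\eta(r)^2$, Chebyshev's inequality under $P'$ yields
$$r^T\eta'-v\le2s_\eta(r)/\sqrt N .$$
For any $r$, the Cauchy–Schwarz inequality gives
$$r^T\eta'-v\le(r^T\eta-v)_++z\,s_\eta(r)/\sqrt N .$$
By Markov's inequality and (7),
$$\tilde P(r\text{ is bad})\le4e^tb\le8e^{t-z_0^2/2}=8e^{-z-7}\le e^{-z}.$$
Average the first bound over the good $r$ and the second over the bad $r$. By (8) and the Cauchy–Schwarz inequality,
$$m^T\eta'-v\le\frac{2K+K+ze^{-z/2}K}{\sqrt N}\le\frac{4K}{\sqrt N}.$$
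Together with (7), (9) and $(z_0-z)s\le4M$, this gives $w^N(\tau)\le v+4(K+M)/\sqrt N$. □

**Theorem 3** *For each $\alpha\in(0,1)$ there is a constant $C(\alpha)$ with the following property. In every normalized finite game, for all $N\ge1$, $i\in I$ and $\tau\in X$,*
$$|u_i^N(\tau)-w_i^N(\tau)|\le C(\alpha_i)/\sqrt N .$$
*The game with payoffs $w_i^N$ has a Nash equilibrium. Each of its Nash equilibria is an $\varepsilon$-Nash equilibrium of the $N$-play game with $\varepsilon=2\max_iC(\alpha_i)/\sqrt N$.*

*Proof* The estimate follows from Lemmas 4 and 5, and existence from Lemma 3. The last claim follows by applying the estimate at the equilibrium and at the deviation. □

The bound does not involve the number of players, the number of actions, or the smallest eigenvalues of the covariance matrices.

### 4.2 Optimality of the rate

Let $\Phi$ be the standard normal distribution function.

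**Theorem 4** *Let $\alpha_1\in(1/2,1)$ and $\alpha_2\in(0,1)$. For all sufficiently large $N$, the $N$-play game of the normalized game $\Gamma(1,1/N)$ has no $\varepsilon$-Nash equilibrium with $\varepsilon=\Phi^{-1}(\alpha_1)/(12\sqrt N)$.*

*Proof* Put $\zeta_i=\Phi^{-1}(\alpha_i)$. We first show that, uniformly in $\tau$,
$$u_i^N(\tau)=\mu_i^T\eta-\zeta_i\,s_\eta(\mu_i)/\sqrt N+o(N^{-1/2}).\tag{11}$$
Take any sequences of profiles and of distributions in $\mathcal D_i$, and pass to a subsequence along which $s_\eta(\mu_i)\to s$. By (4) and the central limit theorem for bounded triangular arrays, $\sqrt N(R_i-\mu_i^T\eta)$ converges in law to a centred normal variable of variance $s^2$, which is zero if $s=0$. This law has the unique $\bar\alpha_i$-quantile $-\zeta_is$. So the quantiles of $R_i$ satisfy (11) uniformly in $\tau$ and $F$. Taking the infimum over $F$ proves (11).

The mean payoffs are $x(2y-1)$ and $y(1-2x)$. Write $s(x,y)=s_\eta(\mu_1)$. Then $s(0,y)=0$ and
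$$s(x,y)^2=x(1-x)+x^2s(1,y)^2 .$$
Since $s\le1$, it follows that $s(x,y)-x\,s(1,y)\ge x(1-x)/2$. The better pure action of player 1 pays at least the average of his two pure payoffs with weights $x$ and $1-x$. By (11), he can therefore gain at least
$$\frac{\zeta_1\,x(1-x)}{2\sqrt N}-o(N^{-1/2}).$$
For $x\in[1/4,3/4]$ and large $N$, this exceeds $\varepsilon$, because $3/32>1/12$.

Let $x<1/4$. If $y\le3/4$, player 2 gains at least $1/8$ in mean payoff by playing action 1. Otherwise player 1 gains at least $3/8$ by playing action 1. Let $x>3/4$. If $y\ge1/4$, player 2 gains at least $1/8$ by playing action 2. Otherwise player 1 gains at least $3/8$ by playing action 2. By (11), the corresponding gains in $u_i^N$ exceed $\varepsilon$ for large $N$. □

### 4.3 Comparison with the limit game

For $(\mu,\Sigma)\in\mathcal K$, put
$$\sigma=\|\Sigma^{1/2}\eta\|_2,\qquad m^*=\mu-\kappa\,\Sigma\eta/\sigma .$$
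The vector $m^*$ is the bad payoff vector behind (1). Let $\sigma_0(\tau)>0$ be the minimum of $\sigma$ over $\mathcal K$.

**Theorem 5** *In a normalized finite game, for all $N\ge1$ and $\tau\in X$,*
$$\Big|u^N(\tau)-\min_{(\mu,\Sigma)\in\mathcal K}\big\{\mu^T\eta-\kappa\sigma+\delta_N\,s_\eta(m^*)\big\}\Big|\le\frac C{\sigma_0(\tau)\sqrt N}.$$
*In particular, for a fixed game in which $\mathcal K$ is a singleton,*
$$u^N(\tau)=u^\infty(\tau)+s_\eta(m^*)\sqrt{\frac{\ln N}N}+O(N^{-1/2})$$
*uniformly in $\tau$. In that case $u^N(\tau)>u^\infty(\tau)$ for all large $N$ whenever $m^*$ is not constant on the support of $\eta^\tau$.*

*Proof* Since $\sigma_0\le1$, Theorem 3 allows us to replace $u^N$ by $w^N$. Fix $(\mu,\Sigma)$ and put $f^*=-\Sigma^{1/2}\eta/\sigma$. The choice $\beta=0$, $f=f^*$ in (5) gives the value $\mu^T\eta-\kappa\sigma+\delta_Ns_\eta(m^*)$. We show that no other choice is much smaller.

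Let $\|f\|_2\le1-\beta$, $m=\mu+\kappa\Sigma^{1/2}f$, $z=z_N(\beta)$ and $D=1-f^Tf^*$. Then $D\ge\beta$ and $\|f-f^*\|_2^2\le2D$. Hence
$$m^T\eta=\mu^T\eta-\kappa\sigma+\kappa\sigma D,\qquad s_\eta(m)\ge s_\eta(m^*)-\kappa\sqrt{2D}.$$
Furthermore,
$$(\sqrt{\ln N}-z)^2\le\ln N-z^2=2\ln\max\{\beta\sqrt N,1\}\le D\sqrt N .$$
Using $s_\eta(m^*)\le M$ and $\delta_N\le N^{-1/4}$, we get
$$z\,s_\eta(m)/\sqrt N\ge\delta_Ns_\eta(m^*)-3MN^{-1/4}\sqrt D .$$
So the objective falls short of the value above by at most
$$3MN^{-1/4}\sqrt D-\kappa\sigma D\le\frac{9M^2}{4\kappa\sigma\sqrt N}.$$
Minimizing over $\mathcal K$ proves the estimate. For the uniformity, note that $\sigma_0$ is bounded away from zero on $X$ in a fixed game. □

For example, take matching pennies with mean payoffs $\pm1$ and $\Sigma=\mathrm{Id}$. At the uniform profile,
$$u^\infty=-\kappa/2,\qquad u^N=-\kappa/2+\sqrt{\ln N/N}+O(N^{-1/2}).$$

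**Theorem 6**

(i) *In a normalized finite game and for $N\ge2$, every Nash equilibrium of the limit game is a $C\delta_N$-Nash equilibrium of the $N$-play game, where $C$ depends only on the confidence levels.*

(ii) *There is a normalized $2\times2$ game with polytopic uncertainty such that, for every $\alpha\in(0,1)^2$, the limit game has a unique Nash equilibrium, and for all sufficiently large $N$ this profile is not a $(\delta_N/11)$-Nash equilibrium of the $N$-play game.*

*Proof* (i) Every feasible $m$ in (5) satisfies $m^T\eta\ge u^\infty(\tau)$, and some $m$ with $\beta=0$ gives equality. Hence $u^\infty\le w^N\le u^\infty+M\delta_N$. Now apply Theorem 3.

(ii) Let $A_1=A_2=\{-1,1\}$, $\Sigma_1=\Sigma_2=\mathrm{Id}$ and $\mu_2=0$. Let the mean of player 1 range over the segment
$$\mu^\lambda(a_1,a_2)=\tfrac13\big(\lambda a_1+(1-\lambda)a_2\big),\qquad\lambda\in[-1,1].$$
We have $u_2^\infty=-\kappa_2\|\tau_1\|_2\|\tau_2\|_2$, so the uniform strategy is always the unique best response of player 2. Fix this strategy and let $\xi=\tau_1(1)-\tau_1(-1)$. Then
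$$\eta(a)=\tfrac14(1+\xi a_1),\qquad\sigma=\tfrac12\sqrt{1+\xi^2},\qquad u_1^\infty=-\tfrac13|\xi|-\kappa_1\sigma .$$
So the unique equilibrium of the limit game has $\xi=0$.

By Theorem 5,
$$u_1^N=-\kappa_1\sigma+\min_{\lambda}\big\{\tfrac13\lambda\xi+\delta_Ns_\eta(m^*)\big\}+O(N^{-1/2}).$$
At $\xi=0$ we have $s_\eta(m^*)=\frac13\sqrt{\lambda^2+(1-\lambda)^2}$, so the minimum equals $\delta_N/(3\sqrt2)$.

Now take $\xi=\delta_N$. The vector $m^*$ is the sum of a function of $a_1$ and $\frac13(1-\lambda)a_2$. The two actions are independent under $\eta$, so $s_\eta(m^*)\ge(1-\lambda)/3$. The minimum is therefore at least $\delta_N/3$, while $\sigma$ has increased by only $O(\delta_N^2)$. This deviation gains at least
$$\tfrac13\big(1-2^{-1/2}\big)\delta_N-O(N^{-1/2}),$$
and $\frac13(1-2^{-1/2})>1/11$. □

## 5 Conclusions

We have placed the players' own randomization inside the worst-case chance constraint, for uncertainty sets defined by two moments. A Nash equilibrium always exists for one play and can fail to exist for any larger number of independent plays. In normalized games an explicit concave correction of the payoff gives equilibria with error $O(N^{-1/2})$, and this order is optimal for two players when one confidence level exceeds $1/2$. The equilibria of the limit game can be worse by a factor of order $\sqrt{\ln N}$.

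The games in Theorems 2 and 4 depend on $N$. We do not know whether a fixed game must have an exact equilibrium for all large $N$. We also do not know the optimal order when all confidence levels are at most $1/2$.
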